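# Rotation Averaging in a Convex Set: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Hartley, Trumpf, Dai and Li proved that if finitely many rotations lie in a convex subset of SO(3), then so does every global minimizer of a sum of strictly increasing functions of the distances to them. This paper gives a short proof of that theorem, with no additional hypotheses. The main step is to rescale the quaternions of the given rotations and take the shortest vector in their Euclidean convex hull.

The argument yields a stronger statement: for any rotation outside the convex set, some rotation inside the set is strictly closer to all the given rotations. We also give a brief proof of the companion theorem on the regions of convexity of the geodesic and quaternion $L_2$ costs, and hence of the uniqueness of these two means for data in a convex set.

**Keywords** rotation averaging · angular distance · convex set · quaternion · global minimum

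## 1 Introduction

This paper concerns the location of the mean of several rotations. Throughout, $d_\angle(\mathtt R,\mathtt S)\in[0,\pi]$ is the angle of the rotation $\mathtt R^{-1}\mathtt S$, which is the geodesic distance on SO(3).

**Single rotation averaging.** Given $\mathtt R_1,\dots,\mathtt R_n\in\mathrm{SO}(3)$, with $n\ge1$, a mean is a global minimizer of

$$C(\mathtt R)=\sum_{i=1}^n f_i\big(d_\angle(\mathtt R_i,\mathtt R)\big),\tag{1}$$

where each $f_i:[0,\pi]\to\mathbb R$ is strictly increasing. The central result of Hartley, Trumpf, Dai and Li on this problem [6, Theorem 5] is that a convex set containing the $\mathtt R_i$ contains every mean. Their guarantees of global optimality for the geodesic averaging algorithms rest on it.

**Different metrics.** With $\theta=d_\angle(\mathtt R,\mathtt S)$, the chordal distance is $2\sqrt2\sin(\theta/2)$ and the quaternion distance is $2\sin(\theta/4)$. Both increase strictly with $\theta$, so (1) covers the $L_p$ costs, $1\le p<\infty$, for all three metrics and any positive weights.

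**Approach and Prerequisites.** The proof in [6] reflects an exterior rotation through a nearest point of the convex set. It uses a cosine rule for SO(3), the gnomonic projection and a supporting plane theorem, and applies directly when the set is closed and the data are interior to it. The general case is reached by passing to the convex hull and enlarging it with a "pumping lemma".

None of these steps is needed here. We use the quaternion representation of rotations, the Cauchy–Schwarz inequality, and the existence of a shortest vector in a polytope. Boundary points and sets that are not closed need no separate treatment.

**New Results.** The contributions are as follows.

1. We give a short proof of [6, Theorem 5] in its full generality (theorem 1).
2. The improved rotation that we construct belongs to the convex set, which the reflected point of [6] need not. For data in a convex set, this leads to a description of the convex hull by distances alone (corollary 1).
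3. We reprove [6, Theorem 3] without computing Hessians (theorem 2). This part is independent of theorem 1.

**Structure of the paper.** Section 2 reviews earlier work and section 3 fixes notation. The entire proof of the main theorem is in section 4.1, and the rest of section 4 draws consequences. An appendix proves theorem 2.

## 2 Previous Work on the Location of the Mean

### 2.1 Means in Euclidean space and on spheres

A point of $\mathbb R^N$ lies outside the convex hull of a finite set exactly when another point is closer to every member of the set. This observation goes back to Fejér [4], and is known as dominance in location theory [12]. Aly, Kay and Litwhiler [2] and Drezner [3] obtained convex hull results for the sum of distances on a sphere. For a uniform distribution on a spherical convex set, Maurer [8] located the minimizers by a reflection and proved uniqueness by a midpoint argument.

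### 2.2 Means of rotations

For data in a small ball of a Riemannian manifold, Le [7] treated the $L_2$-mean and Afsari [1] the $L_p$-means. On SO(3) their radius bounds are $\pi/4$ and $\pi/2$ respectively. A convex set, however, may require a ball of radius $2\pi/3$ to contain it [6]. The theorem for all convex sets is due to Hartley and coauthors [5, 6], and we are not aware of a proof by a method other than theirs.

### 2.3 Other related research

Both ingredients of our main step are known. The first is that a sum of vectors with pairwise positive inner products cannot be lengthened by changing the signs of some terms. This is used in [6, Theorem 9] to compute the quaternion $L_2$-mean of rotations in an open ball of radius $\pi/2$. Closely related is the result of Mixon, Needham and Willey [9, Theorem 3.9] on least-squares means of "aligned" data in orbit spaces. They also show that maximal aligned sets are convex cones.

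The second is the optimality condition for the shortest vector in a polytope, see Wolfe [13]. We use it to make several absolute inner products large at once, a problem also studied in multicast beamforming [10].

What is added here is the combination. When the weights are supplied by a suitable shortest vector, the sign inequality handles every cost of the form (1).

## 3 The Quaternion Picture of Rotation Space

For non-zero $\mathbf x\in\mathbb R^4$, let $[\mathbf x]$ be the rotation represented by the unit quaternion $\mathbf x/\|\mathbf x\|$. Every rotation has this form, and $[\mathbf x]=[\mathbf y]$ exactly when $\mathbf x$ and $\mathbf y$ are proportional.

**Angular distance.** A unit quaternion representing a rotation through $\theta$ has real part $\pm\cos(\theta/2)$. For unit quaternions, the real part of $\mathbf x^{-1}\cdot\mathbf y$ is $\langle\mathbf x,\mathbf y\rangle$. Hence

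$$\cos\frac{d_\angle([\mathbf x],[\mathbf y])}{2}=\frac{|\langle\mathbf x,\mathbf y\rangle|}{\|\mathbf x\|\,\|\mathbf y\|}.\tag{2}$$

In particular, rotations at distance $\pi$ correspond to orthogonal vectors.

**Geodesics.** The geodesics of SO(3) are the images of the great circles of the quaternion sphere, with lengths doubled. The two geodesic segments joining distinct rotations $[\mathbf x]$ and $[\mathbf y]$ are therefore the images of the straight segments from $\mathbf x$ to $\mathbf y$ and from $\mathbf x$ to $-\mathbf y$. If $\langle\mathbf x,\mathbf y\rangle>0$, the first has length less than $\pi$ and is called the *short segment*. The short segment from a rotation to itself is a single point.

**Definition 1** A non-empty set $B\subset\mathrm{SO}(3)$ is *convex* if any two of its points are at distance less than $\pi$ and the short segment between them lies in $B$. It is *weakly convex* if it contains exactly one of the two geodesic segments between any two distinct points of $B$.

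These are the notions of [6, Definition 1]. A convex set is automatically weakly convex, because a long segment contains two points at distance $\pi$.

## 4 Single Rotation Averaging

### 4.1 The Global Minimum

**Theorem 1** *Suppose that $\mathtt R_1,\dots,\mathtt R_n$ lie in a convex set $B\subset\mathrm{SO}(3)$. For every rotation $\mathtt R\notin B$ there is a rotation $\mathtt S\in B$ with*

$$d_\angle(\mathtt R_i,\mathtt S)<d_\angle(\mathtt R_i,\mathtt R)\qquad\text{for all } i.\tag{3}$$

*Consequently, if the $f_i$ are strictly increasing, every global minimizer of (1) lies in $B$.*

The last assertion is [6, Theorem 5]. The set $B$ need not be closed or have interior points, and the $f_i$ need not be continuous.

In $\mathbb R^N$ one would take for $\mathtt S$ the nearest point of the convex hull of the data. This fails in SO(3). Let $\mathtt R_1$, $\mathtt R_2$ and $\mathtt R$ be rotations about one axis through $0^\circ$, $160^\circ$ and $260^\circ$. Then $\mathtt R$ is $100^\circ$ from both data points. Its nearest points in the hull are $\mathtt R_1$ and $\mathtt R_2$ themselves, and these are $160^\circ$ apart.

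We use two lemmas instead. The first expresses convexity in terms of quaternions, and the second constructs $\mathtt S$. By an *acute cone* we mean a non-empty convex set $K\subset\mathbb R^4$, closed under multiplication by positive scalars, such that $\langle\mathbf x,\mathbf y\rangle>0$ for all $\mathbf x,\mathbf y\in K$. In particular $\mathbf 0\notin K$.

**Lemma 1** *Every convex set $B\subset\mathrm{SO}(3)$ equals $\{[\mathbf x]\mid\mathbf x\in K\}$ for some acute cone $K$.*

*Proof.* By (2), no two vectors representing points of $B$ are orthogonal. Fix $[\mathbf e]\in B$ and put

$$K=\{\mathbf x\mid\langle\mathbf e,\mathbf x\rangle>0,\ [\mathbf x]\in B\}.$$

This set represents all of $B$ and is closed under positive scaling.

Let $\mathbf x,\mathbf y\in K$. If $\langle\mathbf x,\mathbf y\rangle<0$, the segment from $\mathbf x$ to $-\mathbf y$ represents the short segment, which lies in $B$. But $\langle\mathbf e,\cdot\rangle$ changes sign along it, so it contains a vector orthogonal to $\mathbf e$, a contradiction. Thus $\langle\mathbf x,\mathbf y\rangle>0$. The segment from $\mathbf x$ to $\mathbf y$ then represents points of $B$, and $\langle\mathbf e,\cdot\rangle$ is positive on it, so it lies in $K$. □

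**Lemma 2** *Let $\mathbf r_1,\dots,\mathbf r_n$ lie in an acute cone $K$, and let $\mathbf q$ be a unit vector with $\mathbf q\notin K$ and $-\mathbf q\notin K$. Then some $\mathbf x\in K$ satisfies*

$$\langle\mathbf x,\mathbf r_i\rangle>\|\mathbf x\|\,|\langle\mathbf q,\mathbf r_i\rangle|\qquad\text{for all } i.\tag{4}$$

*Proof.* If $\langle\mathbf q,\mathbf r_i\rangle=0$, the $i$-th inequality holds for every $\mathbf x\in K$, so we discard that $\mathbf r_i$. If none remain, we are done. Since (4) is unaffected by positive scaling of $\mathbf r_i$, we may assume that $\langle\mathbf q,\mathbf r_i\rangle=\varepsilon_i=\pm1$.

Let $\mathbf x=\sum_i\lambda_i\mathbf r_i$, with $\lambda_i\ge0$ and $\sum_i\lambda_i=1$, be the shortest vector in the convex hull of the $\mathbf r_i$. Then $\mathbf x\in K$. Putting $\mathbf y=\sum_i\lambda_i\varepsilon_i\mathbf r_i$, we have

$$1=\langle\mathbf q,\mathbf y\rangle\le\|\mathbf y\|\le\|\mathbf x\|.$$

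The first inequality is Cauchy–Schwarz, with equality only if $\mathbf y=\mathbf q$. The second holds because

$$\|\mathbf x\|^2-\|\mathbf y\|^2=\sum_{i,j}\lambda_i\lambda_j(1-\varepsilon_i\varepsilon_j)\langle\mathbf r_i,\mathbf r_j\rangle\ge0,$$

with equality only if all the $\varepsilon_i$ with $\lambda_i>0$ agree, in which case $\mathbf y=\pm\mathbf x$. As $\mathbf q\ne\pm\mathbf x$, equality cannot hold in both, so $\|\mathbf x\|>1$.

By minimality of $\mathbf x$, the derivative of $\|\mathbf x+t(\mathbf r_i-\mathbf x)\|^2$ at $t=0$ is non-negative. Hence $\langle\mathbf x,\mathbf r_i\rangle\ge\|\mathbf x\|^2>\|\mathbf x\|$, which is (4). □

*Proof of theorem 1.* Take $K$ from lemma 1. Write $\mathtt R_i=[\mathbf r_i]$ with $\mathbf r_i\in K$, and $\mathtt R=[\mathbf q]$ with $\|\mathbf q\|=1$. Since $\mathtt R\notin B$, neither $\mathbf q$ nor $-\mathbf q$ is in $K$. Take $\mathbf x$ from lemma 2 and put $\mathtt S=[\mathbf x]\in B$. By (2), the inequalities (4) give (3). If the $f_i$ are strictly increasing, then $C(\mathtt S)<C(\mathtt R)$, so $\mathtt R$ is not a global minimizer. □

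**Notes.** In the example above, the construction returns the rotation through $80^\circ$.

By (3), the conclusion holds for any cost that strictly decreases whenever all $n$ distances do, such as their maximum or their median. The dimension played no part in the proof, so theorem 1 also holds in every real projective space with the metric (2).

### 4.2 The Convex Hull

Theorem 1 gives an analogue of Fejér's characterization.

**Corollary 1** *Suppose that $\mathtt R_1,\dots,\mathtt R_n$ lie in a convex set, and let $H$ be the smallest convex set containing them. A rotation $\mathtt R$ lies in $H$ if and only if no $\mathtt S\in\mathrm{SO}(3)$ satisfies (3).*

*Proof.* Choose representatives $\mathbf r_i$ in an acute cone, by lemma 1. Their non-zero combinations with non-negative coefficients form an acute cone $K_0$. The image of $K_0$ is convex, and each of its points is reached from the $\mathtt R_i$ by repeatedly taking short segments. This image is therefore $H$.

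If $\mathtt R\notin H$, theorem 1 provides $\mathtt S$. Conversely, let $\mathtt R=[\mathbf q]$, where $\mathbf q=\sum_i\mu_i\mathbf r_i$ is a unit vector and $\mu_i\ge0$. Suppose that $\mathtt S$ satisfies (3). By theorem 1 we may assume that $\mathtt S\in H$, say $\mathtt S=[\mathbf s]$ for a unit vector $\mathbf s\in K_0$. Then (2) gives

$$\langle\mathbf s,\mathbf q\rangle=\sum_i\mu_i\langle\mathbf s,\mathbf r_i\rangle>\sum_i\mu_i\langle\mathbf q,\mathbf r_i\rangle=1,$$

which is impossible for unit vectors. □

### 4.3 The Geodesic and Quaternion Means

Uniqueness of the mean depends on the cost. For two of the $L_2$ costs it follows from theorem 1 and the next result, which is [6, Theorem 3]. A function is called *strictly convex* on a weakly convex set if it is strictly convex along each non-trivial geodesic segment in the set, traversed at constant speed.

**Theorem 2** *Let $\mathtt R_1,\dots,\mathtt R_n$ be any rotations, let $d$ be the geodesic or the quaternion distance, and put $C(\mathtt R)=\sum_i d(\mathtt R_i,\mathtt R)^2$. The complement of the planes $\Pi_i=\{\mathtt S\mid d_\angle(\mathtt R_i,\mathtt S)=\pi\}$ has at most $\binom n3+n$ connected components. Each is weakly convex, and $C$ is strictly convex on it. At a point of any $\Pi_i$, the function $C$ is not differentiable and has no local minimum. Thus $C$ has at most one local minimum in each component, and no others.*

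A proof is given in the appendix.

**Corollary 2** *Rotations $\mathtt R_1,\dots,\mathtt R_n$ in a convex set $B$ have a unique geodesic $L_2$-mean and a unique quaternion $L_2$-mean, and both lie in $B$. The quaternion mean is $[\sum_i\mathbf r_i]$, where the $\mathbf r_i$ are the unit representatives in the cone $K$ of lemma 1.*

*Proof.* Global minimizers exist by compactness and lie in $B$ by theorem 1. The set $B$ is connected and misses every $\Pi_i$, so theorem 2 gives uniqueness. For a unit vector $\mathbf x\in K$, the quaternion cost equals $2n-2\langle\mathbf x,\sum_i\mathbf r_i\rangle$. This is least in the direction of $\sum_i\mathbf r_i$, which belongs to $K$. □

## Appendix – Convexity

We prove theorem 2. The count of components and the use of a cusp on the planes follow [6]. A midpoint inequality replaces the Hessian computation.

Choose unit representatives $\mathbf r_i$ of the $\mathtt R_i$. By (2), for a unit vector $\mathbf x$,

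$$C([\mathbf x])=\sum_i\varphi\big(|\langle\mathbf r_i,\mathbf x\rangle|\big),\qquad \varphi(c)=4(\arccos c)^2\quad\text{or}\quad\varphi(c)=2-2c.$$

In both cases $\varphi$ is convex and continuously differentiable on $[0,1]$, with $\varphi'<0$. In the first case this follows from $\varphi'(\cos\alpha)=-8\alpha/\sin\alpha$, since $\alpha/\sin\alpha$ increases from the limit $1$ on $(0,\pi/2]$.

**The components.** For signs $\varepsilon_i=\pm1$ with $\varepsilon_1=1$, consider the open convex cone

$$V=\{\mathbf x\mid\varepsilon_i\langle\mathbf r_i,\mathbf x\rangle>0\text{ for all } i\}.$$

The images of the non-empty cones of this form are disjoint open sets whose union is the complement of the planes. For distinct unit vectors $\mathbf x,\mathbf y\in V$, the segment from $\mathbf x$ to $\mathbf y$ stays in $V$, whereas the segment from $\mathbf x$ to $-\mathbf y$ contains a vector orthogonal to $\mathbf r_1$. Each image is therefore weakly convex, and hence is a component.

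The cones $V$ meet the affine 3-space $\langle\mathbf r_1,\mathbf x\rangle=1$ in the cells cut out by at most $n-1$ planes. By Steiner's bound [11], $m$ planes divide $\mathbb R^3$ into at most $\sum_{k=0}^3\binom mk$ cells. For $m=n-1$ this equals $\binom n3+n$.

**Strict convexity.** For $\mathbf x,\mathbf y$ as above, the midpoint of the geodesic segment in the component is represented by $\mathbf m=(\mathbf x+\mathbf y)/\|\mathbf x+\mathbf y\|$. Since $\|\mathbf x+\mathbf y\|<2$,

$$|\langle\mathbf r_i,\mathbf m\rangle|>\tfrac12\big(|\langle\mathbf r_i,\mathbf x\rangle|+|\langle\mathbf r_i,\mathbf y\rangle|\big).$$

As $\varphi$ is strictly decreasing and convex, $C([\mathbf m])<\tfrac12\big(C([\mathbf x])+C([\mathbf y])\big)$. A continuous, strictly midpoint convex function on an interval is strictly convex. So $C$ is strictly convex on the component, and has at most one local minimum there.

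**The planes.** Let $\mathbf x$ be a unit vector orthogonal to $\mathbf r_j$, and put $\mathbf x(t)=\mathbf x\cos t+\mathbf r_j\sin t$. The terms of $C([\mathbf x(t)])$ with $\langle\mathbf r_i,\mathbf x\rangle\ne0$ are differentiable at $t=0$. Each remaining term, including the $j$-th, equals $\varphi(0)+\varphi'(0)\,|\langle\mathbf r_i,\mathbf r_j\rangle|\,|t|+o(t)$. Hence

$$C([\mathbf x(t)])=C([\mathbf x])+at-b|t|+o(t)$$

for some $a\in\mathbb R$ and $b>0$. This function is not differentiable at $t=0$ and has no local minimum there. □
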